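# An Õ(M) Algorithm for Exact Bipartite Matching on a Preprocessed Planar Roadmap

Claude

*Autonomous unpublished manuscript*

**Abstract.** For any fixed $\varepsilon>0$, a planar roadmap of size $n$, with one-way and two-way roads, can be preprocessed in $\tilde O(n^{1+\varepsilon})$ time so that an exact minimum cost matching between any two sets of $M$ points on it is then found in $\tilde O(M)$ expected time. Lengths and coordinates are integers, and the answer is correct with high probability. The notation $\tilde O$ hides a power of $\log W$ that depends on $\varepsilon$, where $W$ bounds $n$, $M$ and the input numbers. To our knowledge, the best bound available from earlier work is $\tilde O(\min\{n+M,\,M^2\})$. The result extends to transportation, partial matching and many-to-many matching. A query is reduced to $O(\log^2W)$ minimum cost flow problems with $\tilde O(M)$ arcs each. The stated time uses the recent near-linear flow algorithm of Wice, and it becomes $\tilde O(M^{1+o(1)})$ with the algorithm of Chen et al.

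## 1 Introduction

Let $S$ and $T$ be sets of $M$ points each on a network of roads. A matching pairs each point of $S$ with a different point of $T$. Its cost is the sum of the shortest path distances from the points of $S$ to their partners, and a matching of least cost is called *minimal*.

In applications such as vehicle dispatch, the points change from one instance to the next, while the roadmap stays the same and may be far larger than $M$. We ask whether the roadmap can be processed once, so that each instance then takes time nearly linear in $M$ alone.

*Literature Review*: On a line or a circle, a minimal matching can be found in $O(M\log M)$ time [12, 19]. Treleaven, Bialkowski and Frazzoli [18] extended this bound to every fixed roadmap by a reduction to convex cost flow, a formulation recently revisited in [21]. With $m$ roads and $n$ vertices, their runtime is $O(M\log M+m(m+n\log n)\log M)$. The first term dominates only when the points greatly outnumber the roads. Modern flow algorithms are nearly linear in the size of the whole network, for planar graphs [9] and in general [6, 20], but they still read the entire roadmap for every instance.

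Preprocessing is well understood for $M=1$, where the task is to build a distance oracle. Cabello [4] introduced Voronoi diagrams as a tool for planar distance problems, and they led to exact oracles of almost linear size [11, 5]. Boneh et al. [3] showed how to build a diagram whose sites lie on one face of an undirected graph in time nearly linear in the number of sites. Mozes and Prigan [15] then obtained an exact oracle with $n^{1+o(1)}$ preprocessing time and $\log^{2+o(1)}n$ query time.

With such an oracle, one can compute all $M^2$ distances and solve a dense assignment problem. The two approaches together give $\tilde O(\min\{n+M,M^2\})$ time per instance, which is quadratic for all $M\le\sqrt n$. We know of no better exact bound.

*Contribution*: We show that on planar roadmaps with integer data, an instance can be solved exactly, with high probability, in $\tilde O(M)$ time after $\tilde O(n^{1+\varepsilon})$ preprocessing (Theorem 3.3 and Corollary 3.4). The size of the roadmap thus enters the query time only through logarithms. The result covers every flow problem obtained by attaching additional arcs to the uncapacitated roads, in time nearly linear in the size of the attachment.

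The main step takes $k$ vertices and any feasible dual solution on them. In $\tilde O(k)$ time, it builds a sparse digraph that approximates all $k^2$ *reduced* distances within a logarithmic factor. The key fact is that, after the dual values are randomly shifted, a shortest path of small reduced length meets only polylogarithmically many cells of their Voronoi diagram. This lets us find separators from the diagram, without reading the roadmap.

Several ingredients are borrowed.

- Improving a dual solution by repeated coarse approximation is the boosting idea of Sherman [16] and Zuzic [22].
- Connecting terminals to directed separator paths comes from Thorup [17], whose construction reads the whole graph.
- Random shifts come from Miller, Peng and Xu [14], and our count of records resembles that of Cohen [8].
- Point location through random samples and conflict lists follows Clarkson and Shor [7].
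- The recursion over regions and their complements follows [5].

We claim no novelty for the case $M=1$, which is covered by [15]. We give the preprocessing in full because we need to search shortest path trees as well as evaluate distances.

### 1.1 Organization

Section 2 reviews how approximate reduced costs lead to exact flows. Section 3 fixes notation and states the result. Section 4 develops the algorithm and analyzes its complexity. Section 5 discusses its limitations.

## 2 Optimal Flows from Approximate Reduced Costs

Let $\mathcal N$ be a strongly connected, uncapacitated network on a node set $Q$, with nonnegative integer arc costs $c$ and integer supplies $b$ that sum to zero. A potential $\varphi:Q\to\mathbb Z$ is *feasible* if every reduced cost
$$c_\varphi(v,w)=\varphi(v)+c(v,w)-\varphi(w)$$
is nonnegative. The least reduced cost of a flow with supplies $b$ is
$$\operatorname{gap}(\varphi)=\mathrm{OPT}+\sum_v b(v)\varphi(v).$$
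For feasible $\varphi$ this is a nonnegative integer, and a flow of reduced cost zero is optimal.

**Definition 2.1 (Emulator).** An *$\alpha$-emulator* for $\varphi$ is a digraph $\mathcal E$ on a superset of $Q$, with nonnegative integer lengths, such that:

- (E1) $d_{\mathcal E}(v,w)\le c_\varphi(v,w)$ for every arc $(v,w)$ of $\mathcal N$;
- (E2) for all $v,w\in Q$, some $v$–$w$ path in $\mathcal N$ has reduced cost at most $\alpha\, d_{\mathcal E}(v,w)$.

**Lemma 2.2.** *Let $\varphi$ be feasible. Let $g$ be the least cost of a flow with supplies $b$ in an $\alpha$-emulator for $\varphi$, and let $\psi$ be an optimal integer potential for that problem. Then $\varphi+\psi$ is feasible, and*
$$\operatorname{gap}(\varphi+\psi)=\operatorname{gap}(\varphi)-g\le(1-1/\alpha)\operatorname{gap}(\varphi).$$

*Proof.* For every arc of $\mathcal N$ we have $\psi(w)-\psi(v)\le d_{\mathcal E}(v,w)\le c_\varphi(v,w)$, which gives feasibility. Duality gives $g=-\sum_v b(v)\psi(v)$, and hence the equality. Decomposing an optimal flow of $\mathcal E$ into paths and applying (E2) gives $\operatorname{gap}(\varphi)\le\alpha g$. ∎

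We solve the flow problem on $\mathcal E$ with either of the following algorithms. Suppose that there are at most $m$ nodes and arcs, with integer capacities, costs and supplies of magnitude at most $U$.

- Wice [20, Theorem 2.1] finds an optimal integer flow and optimal integer potentials in $O(m\log^{O(1)}(m+U))$ expected time.
- Chen et al. [6] find an optimal integer flow in $m^{1+o(1)}\log^{O(1)}U$ time with high probability. One near-linear shortest path computation in the residual graph [2] then gives the potentials.

We use capacities larger than the total supply. An acyclic optimal flow saturates no arc, so by complementary slackness the potentials are optimal for the uncapacitated problem too.

## 3 Problem Statement

### 3.1 Notation

Throughout, $\varepsilon>0$ is fixed, and $W\ge n$ bounds the size of a query and the magnitude of every input number. Constants may depend on $\varepsilon$, and $\tilde O$ hides a factor $\log^{O(1)}W$. *With high probability* means with probability at least $1-W^{-C}$, for any prescribed constant $C$.

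A *map* $H$ is a connected plane multigraph, possibly with loops, whose faces have at most three sides. Each edge consists of two opposite *darts* $\theta$ and $\bar\theta$, each with its own positive integer length. The directed distance is $d_H$, or simply $d$.

We write $\operatorname{rot}(\theta)$ for the next dart counterclockwise with the same tail, and $\operatorname{face}(\theta)$ for the face to the right of $\theta$. The *sides* of a face $f$ are the darts with $\operatorname{face}(\theta)=f$. Our maps have $O(n)$ edges and lengths $W^{O(1)}$. They may be stored implicitly, provided that the ends, length, opposite, rotation neighbors and rotation index of a dart are available in $\tilde O(1)$ time.

Let $\mathcal T$ be a rooted spanning tree of $H$, and call the other edges *chords*. Define the successor of $\theta$ to be $\operatorname{rot}(\bar\theta)$ if $\theta$ is a tree dart, and $\operatorname{rot}(\theta)$ otherwise. Starting from a fixed dart at the root, this rule lists every dart once. The resulting order is the *contour* of $\mathcal T$. We use two standard facts.

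- (C1) If $\theta$ goes from a parent to a child $x$, then the darts in $(\theta,\bar\theta]$ are exactly those with tail in the subtree of $x$.
- (C2) The chords, viewed as edges between faces, form a spanning tree $\mathcal T^*$ on the faces, of degree at most three. The contour tours $\mathcal T^*$: it stays in $\operatorname{face}(\theta)$ after a tree dart $\theta$, and moves to $\operatorname{face}(\bar\theta)$ after a chord dart.

In particular, the darts of two chords never interleave. For a chord with darts $\beta<\gamma$, the faces $\operatorname{face}(\theta)$ with $\beta<\theta\le\gamma$ form one side of the chord in $\mathcal T^*$. We call this side its *inside*. It is bounded by the fundamental cycle of the chord.

An *orientation* points each chord toward one of its two faces. A *sink* is a face toward which all its chords point. In an explicit tree of degree at most three, a sink can be found by inspecting logarithmically many edges: examine a centroid, and recurse beyond any edge that points away from it.

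**Definition 3.1 (Navigable).** A shortest path tree $\mathcal T_u$ with root $u$ is *navigable* if it supports the following operations.

- (N1) Given a vertex $x$, return $d(u,x)$, the depth of $x$, its parent dart, or its ancestor at a given depth, in $\tilde O(1)$ time.
- (N2) Given an oracle for an orientation, find a sink with $\tilde O(1)$ oracle calls and $\tilde O(1)$ further time.

A vertex is *navigable in $H$* if it is the root of such a tree both in $H$ and in the map obtained by exchanging the lengths of opposite darts.

With (N1), two darts can be compared in contour order, by finding the lowest common ancestor of their tails and examining the rotation there. Also, if a predicate holds at the root and fails at $x$, binary search finds a dart on the path to $x$ at whose tail it holds and at whose head it fails.

### 3.2 Roadmaps

A planar roadmap is a planar multigraph with $n$ vertices and roads in total. Each road has a nonnegative integer length and is one-way or two-way. As in [18], a point is given by a road and a coordinate along it. We take coordinates to be integers. The distance from one point to another is the length of a shortest route that respects the directions of the roads.

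### 3.3 Objective

**Problem 3.2 (Flow query).** A query consists of a set $Q$ of nodes, some of which are roadmap vertices, integer supplies on $Q$, and a list of *extra arcs* on $Q$. The extra arcs have nonnegative integer costs and optional integer capacities, and they need not respect planarity. The size $k$ of the query is the number of nodes and extra arcs.

Find a minimum cost flow over the extra arcs and the uncapacitated roads, or report that no flow exists. Flow on the roads is to be reported as a list of shipments between vertices of $Q$, each following a shortest path.

**Theorem 3.3.** *For fixed $\varepsilon>0$, a planar roadmap with integer lengths can be preprocessed in $\tilde O(n^{1+\varepsilon})$ time and space so that the following holds. Any flow query of size $k$ is solved exactly, with high probability, in $\tilde O(k)$ time plus $O(\log^2W)$ minimum cost flow computations. Each computation has $\tilde O(k)$ arcs and integer data of magnitude $W^{O(1)}$. The expected query time is therefore $\tilde O(k)$ using [20], and $\tilde O(k^{1+o(1)})$ using [6].*

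**Corollary 3.4.** *After the same preprocessing, the bounds of Theorem 3.3 hold with $k=M$ for the following problems on two sets of at most $M$ points: minimal matching, transportation with integer masses, minimal matching of prescribed cardinality, and many-to-many matching (in which every point is used at least once).*

## 4 Optimal Bipartite Matching on a Planar Roadmap

Sections 4.1–4.4 assume that the relevant vertices are navigable. Section 4.5 uses the same tools recursively to make every vertex navigable.

### 4.1 Searching a Tree Assembled from Navigable Trees

Let $\mathcal T$ be a rooted spanning tree of a map $H$, whose edges can be recognized in $\tilde O(1)$ time. Let $\mathcal T'$ be a navigable tree in a map $H'$ that may share edges with $H$. Let $X$ be a vertex set that is closed under taking parents in $\mathcal T'$ and has an $\tilde O(1)$ time membership test.

An interval $I$ of the contour of $\mathcal T$ is *copied from* $(\mathcal T',X)$ if:

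1. $I$ is the sequence of all darts with tail in $X$ in some interval of the contour of $\mathcal T'$; and
2. a dart of $I$ belongs to $\mathcal T$ exactly when it belongs to $\mathcal T'$ and has both ends in $X$.

A chord of $\mathcal T$ is *inner* to $I$ if both its darts lie in $I$. A chord dart in $I$ is *free* if its opposite is outside $I$. By (C2), no free dart lies between the darts of an inner chord. The free darts therefore cross consecutive edges of a path in $\mathcal T^*$.

From a free dart, or from either end of $I$, the nearest free dart in a given direction is found in $O(1)$ steps, if there is one. We pass over tree darts and jump over inner chords, and all these steps follow the sides of a single face.

**Lemma 4.1 (Transfer).** *Let $I$ be copied from $(\mathcal T',X)$. Each of the following tasks takes $\tilde O(1)$ time and oracle calls.*

*(a) Given a $0/1$ labeling of the free darts, and free darts $\theta_0<\theta_1$ labeled $0$ and $1$, find two consecutive free darts in $[\theta_0,\theta_1]$ labeled $0$ and $1$, in that order.*

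*(b) Given an orientation for $\mathcal T$ and an inner chord that points to its inside, find a sink inside that chord.*

*Proof.* (a) Order the darts of $H'$ by the contour of $\mathcal T'$. Put $\Lambda(\theta)=0$ for $\theta<\theta_0$ and $\Lambda(\theta)=1$ for $\theta>\theta_1$. Otherwise, let $\Lambda(\theta)$ be the label of the last free dart at or before $\theta$. Point a chord of $\mathcal T'$ with darts $\beta<\gamma$ to its inside exactly when $\Lambda(\beta)=0$ and $\Lambda(\gamma)=1$.

We first show that this orientation can be evaluated. Let $\theta\in[\theta_0,\theta_1]$ be a dart of a chord of $\mathcal T'$. There are three cases.

- The tail of $\theta$ is outside $X$. Find by binary search the dart $\eta$ by which the path from the root to this tail leaves $X$. By (C1), no dart in $(\eta,\theta]$ has its tail in $X$. Hence $\eta\ge\theta_0$ and $\eta\in I$. The dart $\eta$ is free, and $\Lambda(\theta)$ is its label.
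- The dart $\theta$ is free. Then $\Lambda(\theta)$ is its own label.
- The dart $\theta$ belongs to an inner chord. Then $\Lambda$ is equal at the two darts of that chord, which therefore points outside.

Use (N2) to find a sink $f$. Walk along the contour of $\mathcal T'$ from the first to the second dart of the innermost chord that encloses $f$. If no chord encloses $f$, walk along the whole contour. On the way, jump from the first to the second dart of every other chord of $f$.

The value of $\Lambda$ starts at $0$ and ends at $1$. It never rises during a jump, because $f$ is a sink. It therefore rises between two consecutive darts of the contour, the second of which is a side of $f$. That side is a free dart labeled $1$ whose preceding free dart is labeled $0$. We find it by testing the at most three sides.

(b) Let the chord have darts $\beta<\gamma$. No free dart lies between them, so the contour of $\mathcal T'$ does not leave $X$ between them. The interval $[\beta,\gamma]$, its chords, and the faces inside it are thus the same for both trees. Keep the given orientation on these chords, and point every other chord of $\mathcal T'$ toward $\operatorname{face}(\gamma)$, using contour comparisons. Every sink of this orientation lies inside the given chord and is a sink for $\mathcal T$. Apply (N2). ∎

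A *presentation* of $\mathcal T$ of size $p$ is an ordered list of $p$ intervals, called *blocks*, that partition the contour. Each block is either a single dart or a copied interval. We also require an $\tilde O(1)$ time procedure that returns the block of a given dart.

A chord is *long* if its darts lie in different blocks. The long chords that join a given pair of blocks form a *strip*. The first and last chords of each strip are its *walls*. The components of $\mathcal T^*$ left by deleting all walls are the *chambers*. A face is *exposed* if it is not inside an inner chord of any block.

**Lemma 4.2 (Chambers).** *Suppose that $\mathcal T$ has a presentation of size $p$.*

*(a) The chambers and walls form a tree with $O(p)$ nodes and degree at most three. Each chamber is either* simple, *meaning that it has one exposed face, or is the part of $\mathcal T^*$ between the two walls of a strip. If $\theta$ begins a block, then $\operatorname{face}(\theta)$ is the exposed face of a simple chamber.*

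*(b) This tree can be built in $\tilde O(p)$ time. Given a dart $\theta$ and its block, the chamber of $\operatorname{face}(\theta)$ is then found in $\tilde O(1)$ time.*

*(c) After this construction, $\mathcal T$ supports (N2).*

*Proof.* (a) Since chords do not interleave, the darts of a strip are consecutive among the free darts of each of its two blocks. For the same reason, the strips form a simple outerplanar graph on the blocks, so there are at most $2p$ of them.

The inside of an inner chord contains no long chord. Hence the exposed faces and long chords form a subtree of $\mathcal T^*$, and every other face is attached to this subtree without crossing a wall. A face between consecutive chords of a strip has no other long chord. This gives the two kinds of chambers and the degree bound.

If a face is not exposed, or lies between consecutive chords of a strip, then each of its sides is preceded by a dart of the same block. This gives the last assertion.

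(b) In each block, find the first and last free darts. Suppose that the first dart of a strip is known and that the last free dart belongs to another strip. Label a free dart $0$ if it belongs to the current strip and $1$ otherwise. This label is found by looking up the block of its opposite. Lemma 4.1(a) returns the last dart of the current strip and the first dart of the next.

Thus $O(p)$ searches find all walls. Their darts, in contour order, form a parenthesis sequence that describes the tree of chambers. Binary search in this sequence locates $\operatorname{face}(\theta)$.

(c) A centroid search finds a chamber toward which all its walls point. We next find an exposed face $f$ in it toward which all its long chords point. In a simple chamber, take the exposed face. Otherwise, consider the darts $\theta$ of the strip in one of its blocks. Label $\theta$ with $1$ if its chord points to $\operatorname{face}(\theta)$, and with $0$ otherwise. The first and last labels are $0$ and $1$, so Lemma 4.1(a) gives $f$.

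Either $f$ is a sink, or one of its inner chords points inside. In the second case, apply Lemma 4.1(b). ∎

### 4.2 Voronoi Cells

Let $A$ be a set of $k$ navigable vertices of $H$, called *sites*, with weights $w$. Site $a$ *beats* site $a'$ at $x$ if
$$w(a)+d(a,x)<w(a')+d(a',x),$$
with ties decided by a fixed order on the sites. The best site at $x$ is its *owner*. The vertices owned by $a$ form the *cell* $X_a$. The triangle inequality gives:

- (V) If $a$ beats $a'$ at $x$, then it does so at every vertex of a shortest $a$–$x$ path.

So $X_a$ is closed under taking parents in $\mathcal T_a$. The restrictions of the trees $\mathcal T_a$ to the nonempty cells form a spanning forest $F$. The path in $F$ from the owner of $x$ to $x$ is the *spoke* to $x$. Edges that complete $F$ to a spanning tree are called *links*.

**Lemma 4.3.** *Suppose that owners can be found in $\tilde O(1)$ time. Then a set of links can be found in $\tilde O(k)$ time.*

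*Given any set of links and any $k'$ marked vertices, the resulting tree $\mathcal T$ has a presentation of size $O(k+k')$, computable in $\tilde O(k+k')$ time. In it, the tails of each block lie in one cell, each link dart is a block, and each marked vertex $v$ is the tail of a dart $\theta_v$ that is a block.*

*Proof.* Start with one nonempty cell $X_{a_0}$. While some nonempty cell $X_a$ is unconnected, search the path from $a_0$ to $a$ in $\mathcal T_{a_0}$ for a dart from a connected cell to an unconnected one. Add it as a link.

For the presentation, start the contour of $\mathcal T$ at the first dart of $\mathcal T_{a_0}$. Make single blocks of the link darts, of one dart at each marked vertex, and of the first dart of every $\mathcal T_a$ with a nonempty cell.

Let $\theta$ have its tail in $X_a$ and not be a link dart. Its successor in $\mathcal T$ is the cyclically next dart with tail in $X_a$ in the contour of $\mathcal T_a$. This is immediate unless $\theta$ is a dart of $\mathcal T_a$ that leaves $X_a$, and in that case (C1) shows that both rules give $\operatorname{rot}(\theta)$.

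The single blocks with tail in $X_a$, sorted by the contour of $\mathcal T_a$, therefore cut the other darts of the cell into intervals copied from $(\mathcal T_a,X_a)$. A dart is located by finding the owner of its tail and then using binary search. The successor rule gives the ends and the order of the blocks. ∎

For such a presentation, the *corners* of a simple chamber are the vertices of its exposed face. The corners of any other chamber are the ends of its two walls.

**Lemma 4.4.** *If a vertex is incident to a face in a chamber $D$ and to a face outside $D$, then it lies on the spoke to a corner of $D$.*

*Proof.* Such a vertex lies on the boundary of the union of the faces of $D$. If $D$ is simple, this boundary is contained in the sides of the exposed face and the fundamental cycles of its inner chords. Both ends of an inner chord lie in one cell, so the vertices of its cycle lie on the spokes to those ends.

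Otherwise, the boundary is the sum modulo two of the fundamental cycles of the two walls. It is contained in the walls and in two tree paths, each joining the tails of two darts of one block. Each of these paths stays in one cell, and so lies on the spokes to its ends. ∎

**Lemma 4.5 (Point location).** *With high probability, one can build in $\tilde O(k)$ time a structure that returns the owner of any vertex in $\tilde O(1)$ time.*

*Proof.* Let $A_0=A$. Form $A_{i+1}$ by keeping one fixed site, and keeping each other site of $A_i$ independently with probability $1/2$. With high probability, only one site remains after $O(\log W)$ levels.

For $s\in A_i\setminus A_{i+1}$, let $U_s$ be the set of vertices at which $s$ beats every site of $A_{i+1}$. A given vertex lies in $j$ or more of these sets only if its $j$ best sites in $A_i$ were all dropped. With high probability, every vertex therefore lies in $O(\log W)$ of them at each level.

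Suppose that the structure for $A_{i+1}$ has been built. Apply Lemmas 4.3 and 4.2 to its forest $F$, marking all of $A_i$. By (V), the set $U_s$ contains a shortest path from $s$ to each of its vertices. By (V) applied to the owners, it is also closed under taking descendants in $F$.

We claim that *if $U_s$ contains a vertex $x$ of a face of a chamber $D$, then it contains a corner of $D$*. Follow a shortest $s$–$x$ path backward from $x$. If it meets the boundary of $D$, then Lemma 4.4 and closure under descendants prove the claim. Otherwise, all faces at $s$ belong to $D$. Then $\operatorname{face}(\theta_s)$ is the exposed face of $D$ by Lemma 4.2(a), and $s$ itself is a corner.

For each chamber, store the $O(\log W)$ sites $s$ for which $U_s$ contains a corner. To find the owner of $x$ in $A_i$, find its owner in $A_{i+1}$, use that owner to locate a chamber at $x$, and compare it with the sites stored there. The claim shows that this is correct. There is only one recursive call, so the total time over all levels is $\tilde O(1)$.

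It remains to compute the lists. Since $U_s$ is connected, the faces incident to it are connected across edges with an end in $U_s$. If such an edge is in $F$, then the whole subtree of $F$ below it lies in $U_s$, and we can walk around that subtree instead of crossing the edge. These faces are therefore connected across chords and links alone.

Call two chambers adjacent if they share a wall or a link. By Lemma 4.2(a), each chamber has at most three neighbors. Search from the chamber of $\operatorname{face}(\theta_s)$, continuing only from chambers with a corner in $U_s$. By the claim and the preceding paragraph, this finds every list that should contain $s$. Over all sites, the time is nearly linear in $k$ plus the total length of the lists, and so is $\tilde O(k)$. ∎

### 4.3 Emulating Reduced Distances

Let $A$ be a set of $k$ navigable vertices of $H$. Let $\varphi:A\to\mathbb Z$ have magnitude $W^{O(1)}$, and suppose that
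$$d_\varphi(s,t):=\varphi(s)+d(s,t)-\varphi(t)\ge0\qquad\text{for all }s,t\in A.$$
Fix a scale $\delta>0$, and call a pair $(s,t)$ *close* if $d_\varphi(s,t)\le\delta$. Let $P_{st}$ be the path from $s$ to $t$ in $\mathcal T_s$.

Draw independent integers $\sigma_a\ge0$ with $\Pr[\sigma_a\ge j]=2^{-j}$, and form the cells for the weights
$$w(a)=\varphi(a)-\delta\sigma_a .$$
Let $y$ be a sufficiently large multiple of $\lceil\log W\rceil$. With high probability, every $\sigma_a$ is at most $y$. Put $h=y(y+1)(y+2)$.

**Lemma 4.6 (Few cells).** *With high probability, $P_{st}$ meets at most $h$ cells for every close pair $(s,t)$.*

*Proof.* Let $P_{st}=(x_0,\dots,x_q)$, and put
$$g_a(i)=\varphi(a)+d(a,x_i)-\varphi(s)-d(s,x_i).$$
Since $P_{st}$ is a shortest path, $g_a$ is nonincreasing. Hence
$$g_a(i)\ge g_a(q)=d_\varphi(a,t)-d_\varphi(s,t)\ge-\delta .$$
If $a$ owns $x_i$, then
$$g_a(i)-\delta\sigma_a\le g_{a'}(i)-\delta\sigma_{a'}\qquad\text{for all }a'\in A.\tag{1}$$
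Taking $a'=s$ gives $g_a(i)\le y\delta$. Thus $j=\lceil g_a(i)/\delta\rceil$ belongs to $\{-1,\dots,y\}$.

For each $j$ in this range, list the sites in order of the first index at which their function is at most $j\delta$. Break ties in a fixed way, and omit sites for which there is no such index. These lists do not depend on the shifts.

Suppose that $a$ owns $x_i$, that $j=\lceil g_a(i)/\delta\rceil$, and that $a'$ precedes $a$ in list $j$. Then $g_{a'}(i)\le j\delta<g_a(i)+\delta$. By (1) and integrality, $\sigma_{a'}\le\sigma_a$. So $\sigma_a$ is a weak record of list $j$: it is at least as large as every earlier shift.

The weak records of value $v$ are the occurrences of $v$ before the first larger value. A shift that is at least $v$ exceeds $v$ with probability $1/2$. There are thus more than $y$ such records with probability at most $2^{-y}$. There are $y+2$ lists and $y+1$ values, and a union bound over lists, values and pairs completes the proof. ∎

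**Lemma 4.7 (Shared spokes).** *With high probability, one can assign a set $\mathcal P(v)$ of $\tilde O(1)$ spokes to each $v\in A$, in total time $\tilde O(k)$, so that for every close pair $(s,t)$ some spoke in $\mathcal P(s)\cap\mathcal P(t)$ contains a vertex of $P_{st}$.*

*Proof.* Apply Lemmas 4.5, 4.3 and 4.2. An edge between two cells is a link or a long chord, and the walls of a strip join the same cells as its other chords. The links and walls therefore give the whole adjacency graph of the cells.

Compute a breadth-first tree of this graph from $X_{a_0}$, and let $\lambda(x)$ be the level of the cell that contains $x$. Use the edges representing this tree as a new set of links, and call the resulting spanning tree $\mathcal T$. Compute its chambers with all of $A$ marked, and put $f_v=\operatorname{face}(\theta_v)$. By Lemma 4.2(a), distinct faces $f_v$ lie in distinct chambers.

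The tree of chambers has degree at most three. Split it recursively, each time at a wall that leaves at most three quarters of the current component on either side. Assign to $v$ the $O(\log k)$ walls that split components containing $f_v$.

The vertices of the fundamental cycle of a wall lie on the two paths of $\mathcal T$ from its ends to the root. Each path visits at most one cell per level. Within a cell, it lies on the spokes to its first and last vertices there. So at most four spokes per level cover the cycle, and ancestor queries in the breadth-first tree find them.

For each wall assigned to $v$, put into $\mathcal P(v)$ those of its spokes whose level is within $h$ of $\lambda(v)$. Add the spokes to the vertices of $f_v$.

Let $(s,t)$ be close. If $f_s=f_t$, the spoke to $s$ belongs to both sets. Otherwise, the first wall that separates $f_s$ from $f_t$ is assigned to both $s$ and $t$. Its fundamental cycle separates these faces, so it contains a vertex $x$ of $P_{st}$. By Lemma 4.6, $\lambda(x)$ is within $h$ of both $\lambda(s)$ and $\lambda(t)$. A spoke that covers $x$ therefore belongs to both sets. ∎

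**Proposition 4.8.** *With high probability, an $O(\log W)$-emulator for $\varphi$ on the complete digraph on $A$, with costs $d$, can be built in $\tilde O(k)$ time.*

*Proof.* Fix $\delta$ and a spoke $P$ that starts at a site $a$. For $x\in P$ and $s,t\in A$, define
$$\mu_s(x)=\varphi(s)+d(s,x)-\varphi(a)-d(a,x),$$
$$\nu_t(x)=\varphi(a)+d(a,x)+d(x,t)-\varphi(t).$$
Because $P$ is a shortest path, $\mu_s$ is nonincreasing along it and $\nu_t$ is nondecreasing. Because $a$ owns $x$, we have $\mu_s(x)\ge\delta(\sigma_s-\sigma_a)\ge-y\delta$. Also, $\nu_t(x)\ge d_\varphi(a,t)\ge0$. Finally,
$$\mu_s(x)+\nu_t(x)\ge d_\varphi(s,t),\quad\text{with equality if }x\in P_{st}.\tag{2}$$

Consider each $v$ with $P\in\mathcal P(v)$. Its *entry* is the first $x\in P$ with $\mu_v(x)\le\delta$. Its *exit* is the last $x\in P$ with $\nu_v(x)\le(y+1)\delta$. Binary search finds each of them if it exists.

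Create a directed path of new nodes, one for each vertex of $P$ that is an entry or an exit, in the order of $P$ and with arcs of length zero. Add an arc from $v$ to its entry, of a length $c_\delta$ chosen below, and an arc of length zero from its exit to $v$. Call this gadget a *ladder*.

Suppose that a ladder leads from $s$ to $t$. Applying (2) at the entry of $s$ gives
$$d_\varphi(s,t)\le(y+2)\delta.\tag{3}$$
Conversely, let $(s,t)$ be close, and let $x\in P_{st}$ lie on a shared spoke. Equality in (2) and the two lower bounds give $\mu_s(x)\le\delta$ and $\nu_t(x)\le(y+1)\delta$. The entry of $s$ is then at or before $x$, and the exit of $t$ is at or after $x$. So the ladder of that spoke leads from $s$ to $t$.

Let $\mathcal E$ be the union of the ladders for the following scales.

- Take $\delta=1/(y+3)$ and $c_\delta=0$. By (3) and integrality, these ladders connect exactly the pairs with $d_\varphi=0$.
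- Take $\delta=2^{j+1}$ and $c_\delta=2^j$, for $j=0,1,\dots,O(\log W)$. These ladders connect every pair with $2^j\le d_\varphi<2^{j+1}$, at length $2^j$.

This proves (E1). By (3), each passage through a ladder from $s$ to $t$ has length at least $d_\varphi(s,t)/(2y+4)$. This proves (E2) with $\alpha=2y+4$. Each scale takes $\tilde O(k)$ time by Lemma 4.7. ∎

### 4.4 Obtaining an Optimal Flow

Let $\mathcal N$ be a strongly connected network that consists of explicit arcs and of complete digraphs on sets $A_1,\dots,A_q$. The costs on $A_i$ are distances in a map $H_i$, in which every vertex of $A_i$ is navigable. Let $k$ be the number of explicit arcs plus $\sum_i|A_i|$. Costs and supplies are integers of magnitude $W^{O(1)}$, and costs are nonnegative.

**Algorithm 1 (RefineFlow).**

*Input:* the network $\mathcal N$ and supplies $b$. *Output:* an optimal flow.

1. Set $\varphi:=0$.
2. Let $\mathcal E$ consist of the explicit arcs, at their reduced costs, and an emulator from Proposition 4.8 for each $A_i$.
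3. Compute an optimal flow in $\mathcal E$, its cost $g$, and an optimal integer potential $\psi$.
4. If $g>0$, set $\varphi:=\varphi+\psi$, shift $\varphi$ so that it vanishes at a fixed node, and return to step 2.
5. Scan each ladder in order, pairing the flow that leaves it with flow that has entered. Return these shipments and the flow on the explicit arcs.

**Proposition 4.9.** *With high probability:*

*(a) Algorithm 1 returns an optimal flow with $\tilde O(k)$ nonzero arcs. It takes $\tilde O(k)$ time plus $O(\log^2W)$ flow computations on $\tilde O(k)$ arcs.*

*(b) The distances in $\mathcal N$ from any one node can be found in $\tilde O(k)$ time, without a flow solver.*

*Proof.* (a) The digraph $\mathcal E$ is an $O(\log W)$-emulator for $\mathcal N$. By Lemma 2.2, the potential remains feasible, so by strong connectivity its magnitude remains $W^{O(1)}$. The gap is an integer that starts at $W^{O(1)}$ and shrinks by a factor $1-1/\alpha$ in each round. Thus $g=0$ after $O(\log^2W)$ rounds.

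The last flow uses only arcs of length zero. Every shipment and every explicit arc in the output then has reduced cost zero, so the output is optimal. Each shipment exhausts an entering or a leaving arc of a ladder, which bounds their number.

(b) Give the chosen node $u$ supply $|Q|-1$, and give every other node demand one. Step 3 is then solved by Dijkstra's algorithm, with $\psi=d_{\mathcal E}(u,\cdot)$. Feasibility gives $\varphi(v)-\varphi(u)\le d_{\mathcal N}(u,v)$ for every $v$. The gap is the total slack in these inequalities, so all of them are tight at termination. ∎

### 4.5 Preprocessing the Roadmap

**Proposition 4.10.** *Let $G$ be a simple plane triangulation with $O(n)$ vertices, bounded degree, and positive integer dart lengths $W^{O(1)}$. With high probability, all its vertices can be made navigable in $\tilde O(n^{1+\varepsilon})$ time and space.*

*Proof.* A *zone* $Z$ is a set of faces. Its *ports* $\partial Z$ are the vertices incident both to a face in $Z$ and to a face outside $Z$. Its other vertices are *internal*.

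*The hierarchy.* Let $L=\lceil1/\varepsilon\rceil$, $\rho=n^{1/L}$ and $r_i=\rho^i$. A recursive $r$-division [10, 13] gives, in $\tilde O(n)$ time, nested partitions of the faces at levels $0,\dots,L$ with these properties:

- level $0$ consists of single faces, and level $L$ has one part;
- level $i$ has $O(n/r_i)$ parts, each with $O(\sqrt{r_i})$ ports;
- each part of level $i+1$ contains $O(\rho)$ parts of level $i$.

Divisions are usually stated for edges. Assigning each face to the region of one of its edges changes the bounds only by constants, since degrees are bounded.

We process zones in stages $0,\dots,2L$. Each zone after stage $0$ is a disjoint union of earlier zones, called its *children*. Empty zones are omitted.

1. First come the parts of levels $0,\dots,L-1$. The children of a part are its subparts.
2. Next come the complements of the parts of levels $L-1,\dots,0$. The children of the complement of a part are the siblings of that part and the complement of its parent.
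3. Last comes $G$ itself, once for each face $f$, with children $\{f\}$ and its complement.

*The map of a zone.* Form $H_Z$ from the vertices and edges of the faces in $Z$, as follows. Join the components in a tree pattern by artificial edges between ports, inserted outside the faces of $Z$. Then cut every face with more than three sides by artificial diagonals. These faces have only ports as vertices, and they have $O(|\partial Z|)$ sides in total.

Internal vertices keep their rotations from $G$, so only $O(|\partial Z|)$ data need be stored. The partition of the ports into components is obtained by merging the corresponding partitions of the children. At the last stage, $H_Z=G$.

At stage $j$, give artificial darts the length $|V(G)|^{2L-j}\ell_{\max}$, where $\ell_{\max}$ is the largest length in $G$. An artificial dart of a child is then longer than every distance in $H_Z$.

We show by induction that every port of $Z$ can be made navigable in $H_Z$, and likewise the vertices of $f$ at the last stage. Stage $0$ is trivial. Let $u$ be one of the required vertices, and let $B$ be the union of the ports of the children, so that $u\in B$. We describe the tree $\mathcal T_u$. The reverse tree is built in the same way at the same stage.

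*Distances.* Form a network on $B$ from the artificial darts of $H_Z$ and, for each child $Z'$, the complete digraph on $\partial Z'$ with costs $d_{H_{Z'}}$. A path of $H_Z$ between vertices of $B$ splits at $B$ into artificial darts and paths within single children. The artificial darts of the children are too long to be useful. This network therefore has the same distances on $B$ as $H_Z$. Proposition 4.9(b) computes $w(v)=d_{H_Z}(u,v)$ for all $v\in B$.

In each $H_{Z'}$, apply Lemma 4.5 with sites $\partial Z'$ and weights $w$, breaking ties in favor of larger weight. Distinct ports satisfy $w(v)\le w(v')+d_{H_{Z'}}(v',v)$, and equality implies $w(v)>w(v')$. So every port owns itself. No cell contains two ports, and hence no spoke uses an artificial edge.

If $x$ is internal to $Z'$ and has owner $a$, then
$$d_{H_Z}(u,x)=w(a)+d_{H_{Z'}}(a,x).\tag{4}$$
Indeed, the right side is the length of a walk in $H_Z$. The opposite inequality follows by considering the last vertex of $B$ on a shortest $u$–$x$ path.

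*Operation (N1).* Give such a vertex $x$ the parent dart that it has in the tree of $a$ in $H_{Z'}$. For $v\in B\setminus\{u\}$, use $w$ and (4) to select any entering dart that lies on a shortest path from $u$. There are $O(|B|)$ darts to inspect in total. Since lengths are positive, these choices form a shortest path tree $\mathcal T_u$.

For each $v\in B$, store its parent dart, its depth, and jump pointers to its ancestors in $B$. The nearest such ancestor is the parent of $v$ or the owner of that parent.

For any other vertex, point location and a query to the tree of its owner give its distance, depth and parent dart. They also give its ancestors up to the owner. A higher ancestor is either in $B$ or lies between two consecutive ancestors in $B$, which the jump pointers find. In the second case, we query the tree of the upper one at the parent of the lower one. This provides (N1).

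*Operation (N2).* Make a single block of each of the $O(|B|)$ darts with an end in $B$, and sort these darts using (N1). Binary search then locates any dart among them.

Each remaining interval consists of darts between internal vertices of a child. Consecutive tails in it are equal or are joined by a tree edge within a cell. All its tails therefore lie in one cell $X_a$ of one child $Z'$. These vertices have the same rotations in $H_Z$ and $H_{Z'}$. As in Lemma 4.3, the successor of a dart in the interval is the next dart with tail in $X_a$ in the contour of the tree of $a$. The interval does not pass the start of that contour, since it contains no dart with tail $a$.

The interval is thus copied from the tree of $a$ and the set $X_a$. We have a presentation of size $O(|B|)$, and Lemma 4.2(c) provides (N2).

*Cost.* The operations of each stage use polylogarithmically many operations of earlier stages. The number of stages is constant, so every operation takes $\tilde O(1)$ time.

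One pair $(u,Z)$ takes $\tilde O(\sum_{Z'}|\partial Z'|)$ time, where the sum is over the children. For a part of level $i$ or its complement, this sum is $O(\rho\sqrt{r_i})$. The total for level $i$ is
$$\tilde O\big((n/r_i)\cdot\sqrt{r_i}\cdot\rho\sqrt{r_i}\big)=\tilde O(n\rho).$$
The last stage takes $\tilde O(n)$ time. A union bound covers all the randomized steps. ∎

### 4.6 Complexity Analysis

#### 4.6.1 Transcribing and solving a query

*Proof of Theorem 3.3.* We first transform the roadmap into a map. Let $\Gamma=W^{O(1)}$ exceed the cost of every acyclic flow of any admissible query. Delete loops, and keep the shortest of any parallel roads in each direction. Extend the graph to a simple triangulation, giving every missing dart length $\Gamma$. Replace each vertex by a cycle of edges of length zero, and represent it by one vertex of that cycle. Triangulate each face in a zigzag, with darts of length $\Gamma$. The resulting graph $G$ has $O(n)$ vertices and degree at most nine.

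Replace every length $\ell$ by $K\ell+1$, for a sufficiently large $K=W^{O(1)}$. Then apply Proposition 4.10. This completes the preprocessing.

Given a query, remove its capacities in the standard way [1]. An arc $(v,v')$ with capacity $\kappa$ becomes a new node of demand $\kappa$, entered from $v$ at the original cost and from $v'$ at cost zero. The supply of $v'$ increases by $\kappa$. Next, add a node joined in both directions to every node of the query, at cost $\Gamma$. Replace each explicit cost $c$ by $Kc+1$.

Choose $K$ larger than the total supply times the number of nodes of $G$ and the query together. The added ones then contribute less than $K$ to any acyclic flow. An optimal integer flow for the new costs is therefore optimal for the old costs, and an old distance is recovered as $\lfloor d_G/K\rfloor$. The original query is infeasible exactly when the old cost of this flow is at least $\Gamma$.

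Finally, replace the roads by the complete digraph on the roadmap vertices in $Q$, with costs $d_G$. This does not change the optimum, since the roads have no capacities. Proposition 4.9(a) solves the resulting network within the stated bounds. ∎

#### 4.6.2 Obtaining a minimal matching

*Proof of Corollary 3.4.* Sort the points along each occupied road. Join consecutive points, including the two ends of the road, by extra arcs in the permitted directions, with costs equal to the lengths between them. This gives a query of size $O(M)$ that preserves the distances between the points. For matching or transportation, the points of $S$ have supplies and the points of $T$ have demands.

For prescribed cardinality $\kappa$, use instead a source of supply $\kappa$ and a sink of demand $\kappa$. Join the source to $S$, and $T$ to the sink, by arcs of cost zero and capacity one.

For many-to-many matching, keep the unit supplies and demands, and add a source of supply $|T|$ and a sink of demand $|S|$. Add uncapacitated arcs of cost zero from the source to $S$, from $T$ to the sink, and from the source to the sink. These supplies suffice, because some optimal solution has at most $|S|+|T|$ pairs.

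In each case, the optimal flow determines the amount sent or received by each point. Its restriction to the points and roadmap vertices is acyclic, since the perturbed costs are positive. As in [18], visit these nodes in topological order, carrying a list of origins and amounts. Store the lists in balanced trees, concatenating them at a node and splitting them among its demand and its outgoing arcs. There are $\tilde O(M)$ such operations. Each takes logarithmic time and divides at most one entry, so all pairs are obtained in $\tilde O(M)$ time. ∎

## 5 Discussion

The bound of [18] treats the roadmap as a constant. For planar roadmaps, Theorem 3.3 shows that this is accurate up to logarithmic factors, however large the roadmap is, once it has been preprocessed. The query time is optimal up to those factors, since the points must be read.

The result has several limitations. The exponent of $\log W$ is large and grows as $\varepsilon$ decreases, so we make no claim of practical speed. The algorithm is randomized and, unlike that of [18], is not strongly polynomial. Capacities are allowed only on the extra arcs. Bridges that destroy planarity can be included as extra arcs, but each of them then adds to the size of every query.

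Neither Lemma 4.6 nor the construction of the ladders uses planarity. Planarity is needed to compute the cells and to select a few shared spokes. Carrying out these two steps on another class of networks would extend the result to that class.
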